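# A Short Proof for Assortment Selection Under Four Ranking-Based Consumer Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer must decide which of $n$ fixed-price products to carry when each customer buys the first available item on a personal list. She pays a nonnegative fixed cost per product, a rank-dependent substitution penalty, and a nonnegative penalty per lost sale. Honhon, Jonnalagedda, and Pan (2012) solved this problem for the one-way substitution, one-dimensional locational, outtree, and intree models, with a separate method for each. We treat all four with one telescoping identity and one recursion. The running times are $O(n^4)$, $O(n^4)$, $O(n)$, and $O(n^3)$, respectively. In the locational model, ties follow a fixed priority and interval probabilities are available at unit cost. We also recover the $O(n)$ bound for intrees with no fixed cost and a linear substitution penalty that never exceeds a margin. The recursion is known for trees from Paul, Feldman, and Davis (2018). Our contribution is a short derivation that covers the locational model as well.

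## 1. Introduction

When a retailer adds a product to her shelf, some of its buyers are new and others are taken from products she already carries. The value of each product therefore depends on the rest of the assortment. In the ranking-based model of consumer choice (Mahajan and van Ryzin 2001), this dependence makes the best assortment hard even to approximate (Aouad et al. 2018). Honhon et al. (2012) identified four preference structures under which it can be managed. Their main result, given in their Propositions 1–5 and summarized in their Table 3, is an exact method with a running-time bound for each structure.

We reprove this result by changing how profit is counted. Honhon et al. credit each product with the sales it finally makes. In the locational model these sales depend on both neighbors of the product, which leads to a graph whose arcs are triples of products. We insert the products one at a time and credit each with the change in profit it causes. A customer trades up until he reaches his purchase and then stays, so his credits telescope. In the assortments that matter, each credit depends on just one earlier product.

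The closest work is Paul et al. (2018), who study lists that follow paths in a tree and allow fixed and substitution costs. Their dynamic program covers the one-way, outtree, and intree models. Recursion (4) below and the polynomial solvability of the intree model should be credited to them. Aouad et al. (2021) give a general dynamic programming framework, which is efficient in particular for unimodal rankings of intervals in a common product order. A locational instance need not have either of these forms (see §3.2). The idea of measuring an addition against the previous selection alone appears in the algorithm of Betzler et al. (2013, Theorem 8) for single-peaked elections. There the objective agrees with the voters' rankings, whereas a retailer's margins need not agree with her customers' rankings.

The shortest earlier route we know to all four cases combines the tree program of Paul et al. with the locational analysis of Honhon et al. The latter needs a lemma on nested coverage intervals, a lemma on two-sided neighbors, and a graph of its own. Our proof replaces these two developments with one, and it uses no formula for the purchase probabilities of a general assortment. On trees alone the saving is modest. The main saving is that the locational model now needs only a short monotonicity check. None of the cited results is used in the proof. Our account of the methods of Paul et al. and Aouad et al. (2021) is partly from memory, and we have not consulted the electronic companion of Honhon et al.

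Section 2 sets up the problem, §3 gives the common method and applies it to each model, and §4 concludes. The proofs are in the appendix.

## 2. Model

The products are $1,\dots,n$, and $0$ stands for buying nothing. A *type* $\tau=(\tau_1,\dots,\tau_t)$ is a possibly empty list of distinct products, best first. It makes up a fraction $\alpha_\tau$ of the population, and $\mathcal T^+$ is the set of types with $\alpha_\tau>0$. From an assortment $S$, a customer of type $\tau$ buys the first member of $S$ on his list. We denote it by $\tau(S)$, with $\tau(S)=0$ if there is none.

Product $j$ has margin $\pi_j$. The retailer pays $K\ge0$ per product offered, $p\ge0$ per lost sale, and $f(k)$ when a customer buys his $k$th choice. Unless stated otherwise, $f$ is arbitrary. Put

$$
g_\tau(j)=\begin{cases}\pi_j+p-f(k)&\text{if } j=\tau_k,\\ 0&\text{if } j=0 \text{ or } j \text{ is not on the list.}\end{cases}
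$$

The retailer maximizes

$$
\Pi(S)=\sum_{\tau\in\mathcal T^+}\alpha_\tau\, g_\tau(\tau(S))-p-K|S|. \tag{1}
$$

This is the objective of Honhon et al., summed by customer instead of by product. Running times count arithmetic operations and comparisons, with the values of $f$ given.

## 3. Optimization

We prove the following result. The four models are defined in §§3.1–3.4.

**Theorem 1.** *Let $K,p\ge0$. An optimal assortment can be found*

*(a) under one-way substitution, by a shortest path computation on $n+2$ nodes, in total time $O(n^4)$;*

*(b) under one-dimensional locational choice, with ties broken by any fixed priority and interval probabilities available at unit cost, by a shortest path computation on $n+2$ nodes, in total time $O(n^4)$;*

*(c) under outtree preferences, in time $O(n)$;*

*(d) under intree preferences, in time $O(n^3)$, and in time $O(n)$ if $K=0$, $f(k)=(k-1)b$ with $b\ge0$, and $f(n)\le\min_j\pi_j$.*

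In each model we arrange the products in a rooted tree, which in the first two models is a path. We attach node $0$ above the root. "Above" means "a proper ancestor of", and $\ell(j)$ is the number of products on the path from the root to $j$, both ends included.

For $j\in S$, let $a$ be the nearest member of $S\cup\{0\}$ above $j$. We call $(a,j)$ a *link* of $S$. For any $a$ above $j$, define the weight

$$
w(a,j)=\Pi(\{a,j\})-\Pi(\{a\}), \tag{2}
$$

where $0$ is ignored inside an assortment.

Call $S$ *single-peaked* if the following holds for every type in $\mathcal T^+$ that buys from $S$. The members of $S$ on the list can be written $s_1,\dots,s_m$ so that each $(s_{k-1},s_k)$ is a link, and the customer's preference rises from $s_1$ to some $s_h$ and falls from $s_h$ to $s_m$.

One case is immediate.

> (∗) If every list follows consecutive edges of the tree, all downward or all upward, then every assortment is single-peaked.

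Indeed, such a list skips no node, so successive members of $S$ on it are linked, and we may take $h=1$ or $h=m$.

**Lemma 1.** *If $S$ is single-peaked, then*

$$
\Pi(S)=-p+\sum_{\text{links }(a,j)\text{ of }S}w(a,j). \tag{3}
$$

For $a$ above $j$, call $(a,j)$ *admissible* if $a=0$ or both products have positive demand when $\{a,j\}$ is offered. Call an assortment admissible if all its links are.

**Algorithm 1.** Working from the leaves upward, compute for every product $j$ and every $a$ above $j$

$$
V(a,j)=\max\Big\{\sum_{c}V(a,c),\ \ w(a,j)+\sum_{c}V(j,c)\Big\}, \tag{4}
$$

where $c$ runs over the children of $j$. The first option omits $j$. The second offers $j$ and is allowed only if $(a,j)$ is admissible. Return the assortment obtained by tracing the maximizing options from $V(0,\text{root})$.

**Lemma 2.** *Suppose that every admissible assortment is single-peaked. Then Algorithm 1 returns an optimal assortment in time $O(n^2|\mathcal T^+|)$, given the types and their proportions.*

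*If the tree is the path $1\to\cdots\to n$, the problem is also solved within this time by a shortest path from $0$ to $n+1$. The graph has an arc of length $-w(a,j)$ for each admissible pair $(a,j)$, and an arc of length $p$ from each of $0,\dots,n$ to $n+1$.*

### 3.1. One-Way Substitution

Substitution in a single direction describes goods graded by quality. Pentico (1974) treated it by dynamic programming when the firm assigns the substitutes. Here customers choose for themselves, and every nonempty list has the form $(s,s+1,\dots,t)$. We use the path $1\to\cdots\to n$.

**Proposition 1.** *Under one-way substitution, the shortest path of Lemma 2 gives an optimal assortment in time $O(n^4)$.*

No customer leaves a product for one of higher index, so the lengths $-w(a,j)$ coincide with the arc costs of Honhon et al.

### 3.2. One-Dimensional Locational Choice Model

This model of horizontal differentiation goes back to Hotelling (1929), and Gaur and Honhon (2006) applied it to assortment planning. Product $j$ has a location $x_j$ on the real line, a reservation price $Z_j$, and a price $r_j$. A customer at $x$ has utility

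$$
U(x,j)=Z_j-r_j-d\,|x-x_j|,\qquad d>0.
$$

He ranks all products by utility and lists those with nonnegative utility. Honhon et al. do not specify how equal utilities are ranked. We allow any fixed priority order on the products.

Customer locations follow an arbitrary distribution $G$. For running times, we assume that the probability of an interval or a point is available at unit cost. We number the products so that $x_1\le\cdots\le x_n$ and use the path $1\to\cdots\to n$.

**Proposition 2.** *In this model every admissible assortment is single-peaked, and the shortest path of Lemma 2 gives an optimal assortment in time $O(n^4)$.*

The full collection of lists can be less orderly than its restriction to an admissible assortment. Three overlapping products can generate both $(1,2,3)$ and $(2,1,3)$, which are not paths in a common tree. A product $A$ of wide appeal and three niche products can generate $(A,B)$, $(A,C)$, and $(A,D)$, which are not intervals in a common order.

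**Example 1.** Take Example 2 of Honhon et al., keeping their labels, so that the order by location is $2,1,3$. The types $(1),(1,2),(1,3),(3,1),(3)$ have proportions $0.2,0.2,0.1,0.1,0.4$. The margins are $50,40,180$, and $f(k)=k-1$, $p=1.5$, $K=3$. The pair $(2,1)$ is not admissible. The other weights are

$$
w(0,1)=27.8,\quad w(0,2)=5.1,\quad w(0,3)=w(2,3)=105.8,\quad w(1,3)=82.7.
$$

The best assortment is $\{2,3\}$, with profit $5.1+105.8-1.5=109.4$.

**Remark 1.** Computing the weights by a sweep reduces the time in Proposition 2 to $O(n^2\log n)$.

### 3.3. Outtree Preferences

Honhon et al. introduced this model for customers who share a first choice. A rooted tree is given, and every nonempty list runs from the root down to some node. The input specifies one proportion per node. Let $A_j$ be the total proportion at $j$ and below it.

**Proposition 3.** *Under outtree preferences, Algorithm 1 is optimal. It reduces to*

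$$
V(0,j)=\max\Big\{\sum_c V(0,c),\ \ A_j\big[\pi_j+p-f(\ell(j))\big]-K\Big\}, \tag{5}
$$

*which is solved in time $O(n)$.*

Written in terms of $V(0,j)-pA_j$, this is the recursion in their Algorithm 1.

### 3.4. Intree Preferences

In the reverse model, also due to Honhon et al., every nonempty list runs from some node up to the root. The input again specifies one proportion per node. Their analysis assumes

$$
f(k)=(k-1)b,\qquad b\ge0,\qquad f(n)\le\min_j\pi_j. \tag{6}
$$

Under (6), put $q_j=\pi_j+b\,\ell(j)$ and

$$
S_0=\{j:\ q_j\ge q_a\text{ for every product } a \text{ above } j\}.
$$

This is the set built by their Algorithm 2.

**Proposition 4.** *Under intree preferences with (6) and $K=0$, the assortment $S_0$ is optimal and can be found in time $O(n)$.*

For $K>0$ they use a branching procedure with an exponential time bound. The common method needs neither branching nor (6).

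**Proposition 5.** *Under intree preferences, for every $K\ge0$ and every $f$, Algorithm 1 gives an optimal assortment in time $O(n^3)$.*

Propositions 1–5 together give Theorem 1.

**Remark 2.** Their Lemma 7 and Proposition 5 also follow quickly from (1). Under (6), some optimal assortment lies in $S_0$, and every one does if $K>0$. Moreover, their branching procedure returns an optimal assortment in time $O(n^22^n)$.

## 4. Conclusion

In all four models, the profit of an admissible assortment is a constant plus a sum of weights computed from assortments of at most two products. One recursion maximizes that sum. Table 1 compares the resulting bounds with the original ones.

**Table 1. Running times**

| Choice model | Honhon et al. (2012) | Theorem 1 |
|---|---|---|
| One-way substitution | $O(n^4)$ | $O(n^4)$ |
| Locational, with the conventions of §3.2 | $O(n^6)$ | $O(n^4)$ |
| Outtree | $O(n)$ | $O(n)$ |
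| Intree, with $K=0$ and (6) | $O(n)$ | $O(n)$ |
| Intree, with $K\ge0$ | $O(n^22^n)$, under (6) | $O(n^3)$, for any $f$ |

The argument takes prices as fixed. It also requires the offered products on each list to lie on one downward path. It therefore does not cover lists that climb one branch of the tree and descend another.

## Appendix. Proofs

### Part I. Proof of Theorem 1

**Proof of Lemma 1.** Let $\delta_\tau(a,j)=g_\tau(j)-g_\tau(a)$ if type $\tau$ buys $j$ from $\{a,j\}$, and let $\delta_\tau(a,j)=0$ otherwise. By (1) and (2),

$$
w(a,j)=\sum_\tau\alpha_\tau\,\delta_\tau(a,j)-K. \tag{7}
$$

Since $S$ has $|S|$ links, it suffices to show that $\delta_\tau$ sums over the links to $g_\tau(\tau(S))$. If the customer buys nothing from $S$, both quantities are zero.

Otherwise take $s_1,\dots,s_m$ and $h$ from the definition of single-peakedness, and let $(s_0,s_1)$ be the link ending at $s_1$. The node $s_0$ lies above all of $s_1,\dots,s_m$, so it is not on the list and $g_\tau(s_0)=0$. The links $(a,j)$ at which the customer buys $j$ are exactly those ending at $s_1,\dots,s_h$. The sum is therefore

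$$
\sum_{k=1}^h\big[g_\tau(s_k)-g_\tau(s_{k-1})\big]=g_\tau(s_h)=g_\tau(\tau(S)).\qquad\square
$$

**Proof of Lemma 2.** In a smallest optimal assortment every product has positive demand, since otherwise it could be deleted without loss ($K\ge0$). A product keeps its buyers when other products are removed, so this assortment is admissible. By Lemma 1, it remains to maximize the total link weight over admissible assortments.

Suppose that $a$ is the nearest offered node above $j$, counting $0$ as offered. Once we decide whether to offer $j$, the subtrees of its children are independent. The nearest offered node above each of them is $j$ if it is offered, and $a$ if not. By induction from the leaves, $V(a,j)$ is thus the largest total weight of the links ending in the subtree of $j$, subject to all of them being admissible. Hence $V(0,\text{root})$ is the required maximum.

After the ranks are tabulated, each weight and each admissibility test takes time $O(|\mathcal T^+|)$. The recursion takes time $O(n)$ for each $a$.

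When the tree is a path, the routes from $0$ to $n+1$ correspond to the admissible assortments $S$, and by (3) they have length $-\Pi(S)$. The graph is acyclic, so a shortest route is found in time $O(n^2)$. $\square$

**Proof of Proposition 1.** Apply (∗) and Lemma 2, with $|\mathcal T^+|=O(n^2)$. $\square$

**Proof of Proposition 2.** For products $a<j$, the difference $U(x,j)-U(x,a)$ is nondecreasing in $x$. It is constant for $x\le x_a$ and constant for $x\ge x_j$. If $(a,j)$ is admissible, then someone prefers $a$ and someone prefers $j$. Since ties follow a fixed priority, everyone at $x\le x_a$ prefers $a$ and everyone at $x\ge x_j$ prefers $j$.

Now fix $x$ and move along an admissible $S$ from left to right. The customer's preference rises across each link with $x_j\le x$ and falls across each link with $x_a\ge x$. Between these two groups lies at most one link, with $x_a<x<x_j$. Whichever way that link goes, his preference rises and then falls. The members of $S$ on his list are his top-ranked ones, so they are consecutive in $S$. Thus $S$ is single-peaked.

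As $x$ increases, each pairwise comparison changes at most once, and each product enters and leaves the list at most once. These $O(n^2)$ cut points, each found in constant time, divide the line into $O(n^2)$ points and open intervals of constant type. Sorting the products on each piece gives the types and their proportions in time $O(n^3\log n)$. Apply Lemma 2. $\square$

**Proof of Proposition 3.** Optimality follows from (∗) and Lemma 2. Everyone who lists $j$ prefers each product above $j$. Hence no pair $(a,j)$ with $a\ne0$ is admissible, and $V(a,j)=0$ for $a\ne0$. Product $j$ is listed by a fraction $A_j$ of the customers, always in position $\ell(j)$, so (4) becomes (5). All values of $\ell$, $A$, and $V(0,\cdot)$ are computed in a constant number of passes through the tree. $\square$

**Proof of Proposition 4.** If a list $\tau$ starts at $v$, then $g_\tau(j)=q_j+p-b\,\ell(v)$ for each $j$ on it. This is nonnegative by (6) and $p\ge0$. The first maximizer of $q$ on the list belongs to $S_0$, and no earlier product on the list does. So $S_0$ makes $g_\tau(\tau(S))$ as large as possible for every type at once, and it is optimal when $K=0$. One pass from the root, carrying the running maximum of $q$, finds $S_0$. $\square$

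**Proof of Proposition 5.** Apply (∗) and Lemma 2, with $|\mathcal T^+|=O(n)$. $\square$

### Part II. The Two Remarks

Theorem 1 does not depend on this part.

**Proof of Remark 1.** Write $g_x$ for the function $g_\tau$ of a customer at $x$. For products $a<j$, the set $H$ of locations at which $j$ ranks above $a$ is a right half-line, possibly empty or the whole line. A customer in $H$ who does not list $j$ does not list $a$ either. Thus (7) gives

$$
w(a,j)=\int_H g_x(j)\,dG(x)-\int_H g_x(a)\,dG(x)-K.
$$

The same formula holds for $a=0$ with $H=\mathbb R$.

For a fixed product $i$, the step function $x\mapsto g_x(i)$ changes only at the cut points involving $i$, of which there are at most $n+1$. Sort these points and sweep through them, maintaining the rank of $i$ and whether it is listed. In time $O(n\log n)$ this gives the integral of $g_x(i)$ over the whole line and over every open or closed right half-line starting at one of these points. These include all the integrals of $g_x(i)$ that are needed. Each admissibility test takes two interval probabilities, and the shortest path takes time $O(n^2)$. $\square$

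**Proof of Remark 2.** Let $\varphi(j)$ be the first member of $S_0$ on the path from $j$ to the root. As in the proof of Proposition 4, $q_{\varphi(j)}\ge q_j$, strictly if $j\notin S_0$. Replace an optimal $S$ by $\varphi(S)$, which has no more products. A buyer of $j$ now buys some $i\in S_0$ at or below $\varphi(j)$, so $q_i\ge q_{\varphi(j)}\ge q_j$. Any new buyer contributes $g_\tau\ge0$. Hence $\varphi(S)\subseteq S_0$ is optimal. If $K>0$, every member of $S$ has positive demand, so a member outside $S_0$ would make the improvement strict, which is impossible.

The branching procedure starts with the empty candidate and scans the products from the top down, skipping those outside $S_0$. For the current product $j$ and each candidate $C$, let $\Delta^+$ be the gain from adding $j$ to $C$. Let $\Delta^-$ be the same gain when all products below $j$ are also offered. The procedure adds $j$ to $C$ if $\Delta^->0$, keeps both $C$ and $C\cup\{j\}$ if $\Delta^-\le0<\Delta^+$, and otherwise leaves $C$ unchanged. It returns the best final candidate.

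Let $a$ be the nearest member of $C\cup\{0\}$ above $j$. Take any assortment that omits $j$ and agrees with $C$ on the products already scanned. Adding $j$ changes its profit by $\sum\alpha_\tau[g_\tau(j)-g_\tau(a)]-K$, summed over the types that reach $j$ before any offered product. Each summand is nonnegative, because $j\in S_0$ and $g_\tau\ge0$. The change therefore lies in $[\Delta^-,\Delta^+]$.

Adding $j$ when $\Delta^->0$, and omitting it when $\Delta^+\le0$, thus lose nothing. By induction, some candidate always agrees on the scanned products with an optimal subset of $S_0$. The number of candidates at most doubles at each step, so there are $O(2^n)$ profit evaluations, each taking time $O(n^2)$. $\square$
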